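\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{\mathbf{x}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Poisson}{\mathrm{Poisson}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Update}{\mathsf{Update}}
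\newcommand{\Levy}{L\'evy}
\newcommand{\LK}{L\'evy-Khintchine}
\newcommand{\LevyTower}{\textsf{L\'evy-Tower}}
\newcommand{\LevyMinSampler}{\textsf{L\'evy-Min-Sampler}}

\title{A Simple Analysis of \LK{} Sketches\\ via a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pettie and Wang proved that if $f:\R^d\to\C$ is the characteristic exponent of a \Levy{} process, then the \emph{$f$-moment} $F=\sum_{v\in[n]}f(\x(v))$ of a turnstile stream can be estimated to relative error $O(\epsilon)$ from $O(\epsilon^{-2}\log n)$ cells of their \LevyTower{} sketch. Their estimator searches the tower for a good level and takes a complex logarithm there. We show that neither step is needed. The reason is the identity
\[
F=\sum_{k\in\Z}2^k u_k^3\,(1-u_k/4),\qquad u_k=1-e^{-2^{-k}F},
\]
whose $k$th term has an unbiased estimator made of four cells on level $k$. Our results are the following.
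\begin{itemize}
\item We prove the \LevyTower{} theorem in full generality from this identity and one second moment bound. The proof has no stopping rule, union bound, conditioning, or perturbation analysis, and it also bounds the mean squared error.
\item We derive Pettie and Wang's companion theorem, on exact two-word samplers for incremental streams, from the generating function of the Poisson distribution, without the theory of subordinators.
\end{itemize}
\end{abstract}

\section{Introduction}

Two ways of reading a data sketch go back to the beginning of the subject. Flajolet and Martin~\cite{FM85} observed a stream at geometrically spaced scales and looked for the scale at which the observations change. Alon, Matias, and Szegedy~\cite{AMS99} wrote down a polynomial in their counters, computed its mean and variance, and averaged independent copies. The \LevyTower{} of Pettie and Wang~\cite{PW} is a very general sketch of the first kind. The purpose of this paper is to give it an analysis of the second kind.

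We first fix the model and the two problems studied in~\cite{PW}.

\begin{definition}[$M$-turnstile model]
Let $M$ be $\R^d$ or $\R_+=[0,\infty)$. A vector $\x\in M^n$ starts at zero and undergoes a finite sequence of operations $\Update(v,y)$, each of which adds $y\in M$ to the coordinate $\x(v)$. For a function $f$ on $M$ we write $f(\x)=\sum_{v\in[n]}f(\x(v))$.
\end{definition}

\begin{problem}[$f$-moment estimation]\label{prob:moment}
Given $f:\R^d\to\C$, approximate $f(\x)$ in the $\R^d$-turnstile model.
\end{problem}

\begin{problem}[$G$-sampling]\label{prob:sampling}
Given $G:\R_+\to\R_+$, output a random index that equals $u$ with probability $G(\x(u))/G(\x)$, in the $\R_+$-turnstile model.
\end{problem}

As in~\cite{PW}, hash values come from a random oracle, a word holds an index or a real number, and the resource measured is space. The earlier work closest to ours is as follows.

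\begin{description}
\item[$f$-moments in the $\R^d$-turnstile.] The case $f(z)=z^2$ is solved in~\cite{AMS99}, and $f(z)=|z|^p$, $p\in(0,2]$, by Indyk~\cite{Indyk06}. Pettie and Wang~\cite{PW,PW-ITCS} handle the characteristic exponent of every \Levy{} process. Theirs is the only proof we know of in this generality. Wang~\cite{Wang25} treats real symmetric exponents on $\Z$ with a different, universal sketch, whose estimator uses all levels at once and multiplies three independent factors. We borrow both of those ideas.
\item[$G$-sampling in the $\R_+$-turnstile.] Cohen~\cite{Cohen17} estimates $G(\x)$ when $G$ is a mixture of the functions $1-e^{-sz}$, and Cohen and Geri~\cite{CG19} sample approximately for such $G$. Pettie and Wang~\cite{PW,PW-SODA} sample exactly, in two words, by hashing every index to a non-negative \Levy{} process (a \emph{subordinator}).
\end{description}

\subsection{A New Perspective}

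Our proof rests on one observation.
\begin{center}
\emph{Each level of the tower determines one term of a series that sums to the $f$-moment,\\ so there is no need to find the right level.}
\end{center}
Let $F=f(\x)$. A cell on level $k$ supplies a random variable $W_k$ with mean $u_k=1-e^{-2^{-k}F}$. To recover $F$ from a single $u_k$ one must locate a level with $2^k\approx|F|$, using noisy data, and then control the effect of that noise on a logarithm. These two tasks take up most of the proof in~\cite{PW}. A \emph{polynomial} in $u_k$ is much easier to estimate, since a product of independent copies of $W_k$ has exactly the right mean.

\subsection{$f$-Moment Estimation and Telescoping Sums}

We briefly explain how to find the polynomial. The numbers $2^ku_k$ tend to $0$ as $k\to-\infty$ and to $F$ as $k\to\infty$, so $F$ is the sum of their differences. Since $1-u_{k-1}=(1-u_k)^2$, this reads $F=\sum_k 2^{k-1}u_k^2$.

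This first attempt narrowly fails. On high levels the root mean square of $W_k$ can be of order $(2^{-k}|F|)^{1/2}$. Two factors only cancel the weight $2^k$, so the noise does not decay with $k$. Three factors would suffice. For large $k$ we have $F=2^k(u_k+u_k^2/2+u_k^3/3+\cdots)$, and the first attempt kept one term of this expansion. If we keep two, the differences become divisible by $u_k^3$, and the noise decays geometrically on both sides of the level $\log_2|F|$.

\subsection{New Results}

We give new proofs of the two main theorems of~\cite{PW}. The proof of Theorem~\ref{thm:tower} is our main contribution. The statements are due to Pettie and Wang, apart from the mean squared error bound. Table~\ref{tab:notation} collects our notation.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\textsf{Notation} & \textsf{Definition} & \textsf{Notes}\\\hline\hline
$\norm{Z}$ & $(\E|Z|^2)^{1/2}$ & $L^2$ norm of a complex random variable\\
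$F$ & $f(\x)$ & the quantity to be estimated\\
$\kappa$ & $\log_2|F|$ & used only in the analysis\\
$u_k$ & $1-\exp(-2^{-k}F)$ & $k\in\Z$\\
$\Exp(\lambda)$ & exponential law of rate $\lambda$ & $\Exp(0)$ is the constant $\infty$\\\hline
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\begin{theorem}[\LevyTower, Section~\ref{sec:tower}; {\cite[Theorem 1]{PW}}]\label{thm:tower}
Let $A$ be a $d\times d$ covariance matrix, $\gamma\in\R^d$, and $\nu$ a positive measure on $\R^d$ with $\int\min\{|s|^2,1\}\,\nu(ds)<\infty$. Put
\begin{equation}\label{eq:f}
f(z)=\frac12\inner{z,Az}-i\inner{\gamma,z}+\int_{\R^d}\left(1+i\inner{z,s}\ind{|s|<1}-e^{i\inner{z,s}}\right)\nu(ds).
\end{equation}
For every $\epsilon\in(0,1]$ there is a mergeable sketch, consisting of $O(\epsilon^{-2}\log n)$ one-word cells of the \LevyTower{} for $f$, with the following guarantee. Whenever $\x\in(\R^d)^n$ has $1\le|f(\x)|\le\poly(n)$, its estimate $\widehat F$ satisfies
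\[
\norm[\big]{\widehat F-f(\x)}\le 143\,\epsilon\,|f(\x)|.
\]
In particular, $|\widehat F-f(\x)|=O(\epsilon|f(\x)|)$ with probability at least $99/100$.
\end{theorem}

\begin{theorem}[\LevyMinSampler, Section~\ref{sec:sampler}; {\cite[Theorem 2]{PW}}]\label{thm:sampler}
Let $c,\gamma_0\ge0$ and let $\nu$ be a positive measure on $(0,\infty)$ with $\int\min\{s,1\}\,\nu(ds)<\infty$. Put
\[
G(z)=c\ind{z>0}+\gamma_0z+\int_0^\infty(1-e^{-zs})\,\nu(ds).
\]
There is a two-word sketch, holding a minimum hash value $h_*$ and the index $v_*$ that produced it, such that for every $\x\in\R_+^n$ with $G(\x)>0$,
\begin{itemize}
\item $\pr(v_*=u)=G(\x(u))/G(\x)$ for all $u\in[n]$, and
\item $h_*\sim\Exp(G(\x))$.
\end{itemize}
\end{theorem}

\subsection{Organization}

Section~\ref{sec:prelim} recalls the random objects needed to define the two sketches. Sections~\ref{sec:tower} and~\ref{sec:sampler} prove Theorems~\ref{thm:tower} and~\ref{thm:sampler}, independently of each other. Section~\ref{sec:previous} compares the proofs with earlier ones and records the sources of the ideas. Section~\ref{sec:conclusion} concludes.

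\section{Preliminaries: \Levy{} Processes and Poisson Samples}\label{sec:prelim}

\subsection{\Levy{} Processes on $\R^d$}

The definition of the \LevyTower{} presupposes the following textbook fact. It is the only result that Section~\ref{sec:tower} quotes.

\begin{theorem}[\LK, existence {\cite[Theorem 8.1 and Corollary 11.6]{Sato99}}]\label{thm:lk}
For every $f$ of the form \eqref{eq:f} there is a \Levy{} process $X=(X_t)_{t\ge0}$ on $\R^d$ with
\begin{equation}\label{eq:lk}
\E e^{i\inner{z,X_t}}=e^{-tf(z)}\qquad\text{for all $t\ge0$ and $z\in\R^d$.}
\end{equation}
\end{theorem}

Note also that $\Re f(z)=\frac12\inner{z,Az}+\int(1-\cos\inner{z,s})\,\nu(ds)\ge0$.

\subsection{Poisson Samples}

A \emph{Poisson sample} from a measure $\rho$ of finite mass $\lambda$ is a multiset of $\Poisson(\lambda)$ many independent points with law $\rho/\lambda$. It is empty if $\lambda=0$. If $\rho$ is $\sigma$-finite, we split it into countably many finite pieces and take the union of independent samples from the pieces. The next formula is standard~\cite{Kingman93}.

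\begin{lemma}\label{lem:poisson}
Let $\Pi$ be a Poisson sample from $\rho$ and let $g$ be measurable. Suppose that $\rho$ is finite and $|g|\le1$, or that $\rho$ is $\sigma$-finite and $0\le g\le1$. Then
\[
\E\prod_{p\in\Pi}g(p)=\exp\left(-\int(1-g)\,d\rho\right).
\]
\end{lemma}
\begin{proof}
For finite $\rho$, conditioning on the number $\ell$ of points gives $\sum_{\ell\ge0}e^{-\lambda}(\int g\,d\rho)^\ell/\ell!$, which is the right side. In the $\sigma$-finite case, multiply over the pieces and use bounded convergence.
\end{proof}

\begin{remark}\label{rem:existence}
We will use \eqref{eq:lk} only for one $t$ at a time, so the joint law of the $X_t$ is irrelevant. A reader who prefers not to quote Theorem~\ref{thm:lk} may draw each $X_t$ separately, by the usual construction. Let $J_r$ be the sum of a Poisson sample from $t\nu$ restricted to $\{1/(r+1)\le|s|<1/r\}$, for $r\ge0$ and with $1/0=\infty$. Set $X_t=\mathcal N(t\gamma,tA)+J_0+\sum_{r\ge1}(J_r-\E J_r)$, with independent summands. The series converges in $L^2$, because its variances add up to $t\int_{|s|<1}|s|^2\,\nu(ds)$. Applying Lemma~\ref{lem:poisson} with $g(s)=e^{i\inner{z,s}}$ to each $J_r$ and multiplying gives \eqref{eq:lk}.
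\end{remark}

\section{The \LevyTower}\label{sec:tower}

\subsection{\LevyTower{} Sketches}

\begin{definition}[\LevyTower{} {\cite{PW}}]
Let $X^{(v,j)}$, for $v\in[n]$ and $j\ge1$, be independent copies of $X$ supplied by the oracle. The tower has a cell $S_k^{(j)}\in[0,2\pi)$, initially zero, for each \emph{level} $k\in\Z$ and \emph{column} $j\ge1$.
\begin{description}
\item[$\Update(v,y)$:] Add $\inner[\big]{y,X^{(v,j)}_{2^{-k}}}$ to every stored cell $S_k^{(j)}$, modulo $2\pi$.
\end{description}
\end{definition}

Any finite set of cells can be maintained by itself, and two sketches with the same oracle are merged by adding corresponding cells. Fix an input $\x$ with $F=f(\x)\ne0$, and put
\[
W_k^{(j)}=1-e^{iS_k^{(j)}},\qquad u_k=1-e^{-2^{-k}F},\qquad \kappa=\log_2|F|.
\]
Distinct columns are independent. When $\Re z\ge0$, the number $1-e^{-z}=z\int_0^1e^{-sz}\,ds$ has modulus at most $\min\{2,|z|\}$. Since $\Re F\ge0$,
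\begin{equation}\label{eq:u}
|u_k|\le\min\{2,\,2^{\kappa-k}\}.
\end{equation}

\begin{lemma}[one cell]\label{lem:cell}
$\E W_k^{(j)}=u_k$ and $\E|W_k^{(j)}|^2\le2|u_k|$.
\end{lemma}
\begin{proof}
The cell holds $\sum_v\inner{\x(v),X^{(v,j)}_{2^{-k}}}$ modulo $2\pi$. By independence and \eqref{eq:lk},
\[
\E e^{iS_k^{(j)}}=\prod_{v\in[n]}e^{-2^{-k}f(\x(v))}=1-u_k.
\]
For real $\theta$ we have $|1-e^{i\theta}|^2=2\Re(1-e^{i\theta})$, so $\E|W_k^{(j)}|^2=2\Re u_k$.
\end{proof}

\subsection{Estimation by Telescoping}

From four cells on level $k$ we form
\[
D_k=2^k\,W_k^{(1)}W_k^{(2)}W_k^{(3)}\left(1-W_k^{(4)}/4\right).
\]

\begin{lemma}[four cells]\label{lem:main}
$\sum_{k\in\Z}\E D_k=F$, and $\norm{D_k}\le8|F|\,2^{-|k-\kappa|/2}$ for every $k\in\Z$.
\end{lemma}
\begin{proof}
Let $a_k=2^k(u_k+u_k^2/2)$. Substituting $u_{k-1}=2u_k-u_k^2$ gives $a_{k-1}=2^k(u_k+u_k^2/2-u_k^3+u_k^4/4)$. Hence, by the independence of the columns,
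\[
\E D_k=2^ku_k^3(1-u_k/4)=a_k-a_{k-1}.
\]
As $k\to-\infty$ we have $a_k\to0$, since $|u_k|\le2$. As $k\to\infty$ we have $a_k\to F$, since $2^ku_k\to F$ and $u_k\to0$. So the sum telescopes to $F$.

The last factor of $D_k$ is $(3+e^{iS_k^{(4)}})/4$, which has modulus at most $1$. Therefore
\begin{align*}
\norm{D_k}&\le2^k\,(2|u_k|)^{3/2} &&\text{(independence, Lemma~\ref{lem:cell})}\\
&\le8|F|\min\{2^{k-\kappa},\,2^{(\kappa-k)/2}\} &&\text{(by \eqref{eq:u} and $|F|=2^\kappa$)}\\
&\le8|F|\,2^{-|k-\kappa|/2}. &&\qedhere
\end{align*}
\end{proof}

Thus $\sum_kD_k$ is an unbiased estimator of $F$ with standard deviation $O(|F|)$. It remains to average copies of it while storing only finitely many cells. We take about $\epsilon^{-2}$ copies of $D_k$ on the levels where $\kappa$ may lie, and geometrically fewer outside them.

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
The promise on $|F|$ gives a known integer $K=O(\log n)$ with $\kappa\in[0,K]$. Let $\delta_k$ be the distance from $k$ to $[0,K]$, and store the first $4m_k$ cells of level $k$, where
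\[
m_k=\floor[\big]{\epsilon^{-2}\,2^{-\delta_k/2}}.
\]
This is at most $4\epsilon^{-2}(K+6)$ cells in total. Taken in groups of four, the cells of level $k$ yield $m_k$ independent copies of $D_k$. Let $\widehat D_k$ be their average, or $0$ if $m_k=0$. The estimate is
\[
\widehat F=\sum_k\widehat D_k.
\]
Since $\delta_k\le|k-\kappa|$, we have $\max\{m_k,1\}\ge\frac12\epsilon^{-2}2^{-|k-\kappa|/2}$. Consequently
\begin{align*}
\norm[\big]{\widehat F-F}
&\le\sum_{k\in\Z}\norm[\big]{\widehat D_k-\E D_k} &&\text{(Lemma~\ref{lem:main}, triangle inequality)}\\
&\le\sum_{k\in\Z}\frac{\norm{D_k}}{\sqrt{\max\{m_k,1\}}} &&\text{(averaging; $|\E D_k|\le\norm{D_k}$ if $m_k=0$)}\\
&\le8\sqrt2\,\epsilon|F|\sum_{k\in\Z}2^{-|k-\kappa|/4} &&\text{(Lemma~\ref{lem:main})}\\
&\le143\,\epsilon|F|. &&\text{(the sum is at most $2/(1-2^{-1/4})$)}
\end{align*}
By Markov's inequality for $|\widehat F-F|^2$, the error exceeds ten times this bound with probability at most $1/100$.
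\end{proof}

\begin{remark}
The tapering of $m_k$ serves only to keep a $\log(1/\epsilon)$ out of the space bound. When $\epsilon\ge1/\poly(n)$ one can instead store a rectangle of cells, as in~\cite{PW}: take $\lceil\epsilon^{-2}\rceil$ groups on each of the levels $0,\ldots,K+\lceil2\log_2(1/\epsilon)\rceil$. By Lemma~\ref{lem:main} the higher levels contribute $O(\epsilon|F|)$. The terms with $k\le0$ are replaced by the single term $W_0^{(1)}(1+W_0^{(2)}/2)$, which has mean $a_0=\sum_{k\le0}\E D_k$ and modulus at most $4\le4|F|$.
\end{remark}

\section{The \LevyMinSampler}\label{sec:sampler}

Let $\mu$ be the measure on $(0,\infty]$ obtained from $\nu$ by adding an atom of mass $c$ at $\infty$. It is $\sigma$-finite, and with the convention $e^{-z\cdot\infty}=\ind{z=0}$ we have $G(z)=\gamma_0z+\int(1-e^{-zs})\,\mu(ds)$.

\begin{definition}[Poisson form of the \LevyMinSampler]\label{def:sampler}
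The oracle assigns to each $v\in[n]$ an independent Poisson sample $\Pi_v$ of points $(t,s)\in\R_+\times(0,\infty]$ from the measure $dt\times\mu(ds)$. The sketch is a pair $(v_*,h_*)$, initially $(\perp,\infty)$.
\begin{description}
\item[$\Update(v,\Delta)$:] Using fresh randomness, \emph{accept} each $(t,s)\in\Pi_v$ independently with probability $1-e^{-\Delta s}$, and draw $Y\sim\Exp(\gamma_0\Delta)$. Let $h$ be the infimum of $Y$ and the accepted times $t$. Replace $(v_*,h_*)$ by $(v,h)$ if $h<h_*$.
\end{description}
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
Let $h_v$ be the least value of $h$ over the updates to $v$, or $\infty$ if there are none. Fix $\tau>0$. Given $\Pi_v$, an update $(v,\Delta)$ has $h\ge\tau$ with probability $e^{-\gamma_0\Delta\tau}\prod_{(t,s)\in\Pi_v,\,t<\tau}e^{-\Delta s}$, independently of the other updates. The increments $\Delta$ add up to $\x(v)$, so
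\begin{align*}
\pr(h_v\ge\tau)&=e^{-\gamma_0\x(v)\tau}\;\E\prod_{(t,s)\in\Pi_v,\ t<\tau}e^{-\x(v)s}=e^{-\tau G(\x(v))}. &&\text{(Lemma~\ref{lem:poisson})}
\end{align*}
Thus $h_v\sim\Exp(G(\x(v)))$, and these variables are independent. Their minimum $h_*$ is $\Exp(G(\x))$, it is almost surely attained just once, and
\[
\pr(v_*=u)=\int_0^\infty G(\x(u))\,e^{-\tau G(\x(u))}\prod_{v\ne u}e^{-\tau G(\x(v))}\,d\tau=\frac{G(\x(u))}{G(\x)}.\qedhere
\]
\end{proof}

\section{Previous Proofs and Related Ideas}\label{sec:previous}

\subsection{Level Selection and the Complex Logarithm}

The proof of Theorem~\ref{thm:tower} in~\cite[\S3]{PW} begins with the mean of a cell, and Lemma~\ref{lem:cell} is essentially their calculation. They then apply Chebyshev's inequality on each level and take a union bound over the levels above $\kappa$. Their estimator descends the tower until an empirical mean crosses a threshold. Conditioning on the good event, and using upper and lower bounds on $|1-e^{-z}|$, they show that the descent stops neither too early nor too late. Finally they check that the empirical and true means at the stopping level lie in a disc on which the complex logarithm is Lipschitz.

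Here all the steps after the mean of a cell are replaced by Lemma~\ref{lem:main} and a geometric series. The estimator is a fixed polynomial in the numbers $e^{iS_k^{(j)}}$, so there is no data-dependent choice to analyze. The cells and their update rule are unchanged.

\subsection{Sums over All Levels}

Wang's estimator~\cite[\S4]{Wang25} is the closest antecedent of ours. It forms a weighted sum over all levels to approximate the cube root of a moment, normalizes by a value of the Gamma function, and multiplies three independent copies. Multiplying independent factors to obtain a finite variance is also the idea behind Li's geometric mean estimator~\cite{Li08}. We multiply within each level first and sum afterwards. In this order the polynomial can be chosen so that the sum telescopes. Its value is then exact on the dyadic tower for all complex $F$ with $\Re F\ge0$, and no integral or fractional power appears.

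The remaining ingredients are classical. Computing a logarithm from repeated square roots goes back to Briggs~\cite{Briggs}, and we claim no novelty for the identity in Lemma~\ref{lem:main} as a piece of calculus. Ertl~\cite{Ertl17} uses a series in repeated square roots to correct \textsf{HyperLogLog} for saturated registers. Estimating a telescoping sum with a different number of samples for each term is the multilevel Monte Carlo method~\cite{Giles08}. Woodruff, Xie, and Zhou~\cite{WXZ26} recently applied that method to norm estimation, telescoping over the accuracy of a subroutine.

\subsection{Subordinators and Thinning}

The gain for Theorem~\ref{thm:sampler} is smaller, since the proof in~\cite[\S4.1]{PW} is already short once the representation theorem for killed subordinators is granted. Definition~\ref{def:sampler} has the same law as their raw sampler, whose subordinator is $X_\tau=\gamma_0\tau+\sum_{(t,s)\in\Pi_v,\,t\le\tau}s$. Working with the points directly removes the representation theorem, the killing construction, and the first passage times. Letting an update fire with probability $1-e^{-\Delta s}$ is Cohen's device~\cite{Cohen17,CG19}. Like a subordinator path, $\Pi_v$ is an infinite object read from the oracle, and we make no claim about update time.

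\section{Conclusion}\label{sec:conclusion}

The \LevyTower{} can be analyzed in the manner of Alon, Matias, and Szegedy, by computing the mean and bounding the variance of one explicit polynomial. The argument uses only that the columns are independent and that a cell on level $k$ gives a point of the unit circle with mean $e^{-2^{-k}F}$. It therefore applies to any sketch with these two properties, however its levels are correlated. We have not tried to optimize the constant $143$, and we leave open which telescoping polynomial gives the least variance per stored cell.

\end{document}
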